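\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\cS{\mathcal{S}}
\def\cN{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\bias}{bias}

\begin{document}

\title{\bf A Short Proof of the Bias--Variance Theorem for Borrowing External Controls in Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pooling a randomized controlled trial (RCT) with external controls (ECs) can lower the variance of a treatment effect estimator at the price of bias. The main theorem of Yang, Li, Wu and Yang (2026) describes this trade-off by a normal limit that does not require exchangeability. We prove it from one conditional expectation and one compactness inequality. The inequality replaces the usual mean-square analysis of the fitted score, so no Taylor expansion, efficiency theory or bound on the outcomes is needed. The statement needs two qualifications. First, the fitted nuisance functions must be consistent and have denominators bounded away from zero; we show that neither requirement can be dropped. Second, the stated variance is correct when the estimator and the bias formula are both normalized by the observed trial fraction. With a nonrandom bias it can be wrong, and the same proof gives its replacement.
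\end{abstract}

\section{Introduction}

A small RCT estimates the average treatment effect (ATE) imprecisely, and ECs offer additional information about its control arm. When the two groups of controls differ, that information is biased. \citet{yang2026} therefore choose which ECs to borrow by minimizing an estimated mean squared error (MSE). Their criterion comes from their Theorem~1, which gives the bias and the limiting distribution of the pooled estimator for a given borrowed population. Their Theorems~2 and~3, on estimating the MSE and on selection, build on it.

\emph{Our goal is a proof of this theorem with as little calculation as possible. Two quantities must be controlled: (a) the mean of the error in the fitted score, and (b) the sampling fluctuation of that error.}

\emph{For (a)}, conditioning on the covariates gives an exact product formula. \emph{For (b)}, no calculation is needed. The theorem already assumes a Donsker class. Such a class is totally bounded, and within it convergence in probability forces convergence in standard deviation. The only feature of the score that enters this step is its continuity. The paper offers three things.
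\begin{itemize}
\item A two-step proof of the bias--variance theorem, with the original bias formula and variance, that uses none of the lemmas of \citet{yang2026}.
\item A precise statement of the theorem, with examples showing that it fails if an implicit condition is omitted or if the normalization is read differently.
\item Short derivations of the rate of the MSE estimator, without bounded outcomes, and of selection consistency for a fixed number of candidates.
\end{itemize}

\section{Related Work}

\textbf{External Controls}: The estimator is that of \citet{li2023}, with their variance ratio set to one. They also computed its asymptotic bias when exchangeability fails. \citet{valancius2024} proved a normal limit for its cross-fitted version under exchangeability, and \citet{gordon2025} wrote its second-order remainder in terms of a Riesz representer. The bias--variance analysis of \citet{yang2026} has a precursor in \citet{yang2025}.

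\textbf{Doubly Robust Estimation}: The shortest earlier route that we know splits the error into a product remainder and an empirical process term. It proves that the fitted score converges in $L_2$, and then uses either Lemma~19.24 of \citet{vdv1998} or cross-fitting; see \citet{kennedy2015}, \citet{chernozhukov2018} and \citet{cns2023}. We take both the splitting and the product remainder from this literature. Our change is to obtain the $L_2$ convergence from the Donsker hypothesis itself. The underlying fact, that convergence in measure implies norm convergence on a totally bounded subset of $L_2$, is a classical consequence of Vitali's theorem. We claim only its use to shorten this proof.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:motiv} identifies the work that can be saved. The results are in Section~\ref{sec:main}, the examples in Section~\ref{sec:ex}, and the limitations in Section~\ref{sec:concl}. All theorems are proved in the Supplementary Material.

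\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Setup}

Write $Z=(X,R,A,Y)$ for the covariates, the indicator of RCT membership, the binary treatment and the outcome. We have $A=0$ whenever $R=0$, and $Y=Y(A)$ for integrable potential outcomes $Y(0),Y(1)$. As in the proofs of \citet{yang2026}, the RCT and the borrowed set $\cS$ together form an i.i.d.\ sample $Z_1,\dots,Z_n$ from a fixed law $P$, which they call $\P_\cS$. Let $P_n$ be the empirical measure. In $Pg=\int g\,dP$ and $\|g\|=(Pg^2)^{1/2}$, a fitted function $g$ is held fixed. Put
\[
q=P(R=1)>0,\qquad \hat q=P_nR,\qquad \tau=\E[Y(1)-Y(0)\mid R=1].
\]
The nuisance functions, whose argument $X$ we suppress, are
\begin{align*}
e&=P(A=1\mid X,R=1), & \mu_a&=\E[Y\mid X,A=a,R=1],\\
\pi&=P(R=1\mid X), & m_a&=\E[Y\mid X,A=a].
\end{align*}
Only RCT units are treated, so $P(A=1\mid X)=e\pi$ and $m_1=\mu_1$. Where $\pi=0$, fix any versions with $0<e<1$ and $m_1=\mu_1$.

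\begin{assumption}[Strong ignorability in the RCT]\label{as1}
(a) $A$ is independent of $\{Y(0),Y(1)\}$ given $X$ and $R=1$; (b) $0<e<1$ almost surely.
\end{assumption}

This gives $q\tau=P\{\pi(\mu_1-\mu_0)\}$. No relation between the outcomes of the ECs and those of the RCT is assumed.

\subsection{The Pooled Estimator}

Define the score
\begin{equation}\label{eq:f}
f(Z)=R(m_1-m_0-\tau)+\frac{A(Y-m_1)}{e}-\frac{(1-A)\pi(Y-m_0)}{1-e\pi}.
\end{equation}
Then $\phi=f/q$ is the function $\phi$ of \citet{yang2026}. Let $\hat f$ be \eqref{eq:f} with estimates $\hat e,\hat\pi,\hat m_0,\hat m_1$ inserted, where $\hat e$ and $\hat\pi$ take values in $[0,1]$. The function $\hat f+\tau R$ does not involve $\tau$, and the estimator is
\begin{equation}\label{eq:est}
\hat\tau_\cS=\frac{P_n(\hat f+\tau R)}{\hat q}=\tau+\frac{P_n\hat f}{\hat q}.
\end{equation}
\citet{yang2026} use the letter $q$ both for $P(R=1)$, in their Lemma~1, and for $\hat q$, in the proof of their Theorem~2. We treat both readings, and write $\tilde\tau_\cS=P_n(\hat f+\tau R)/q$ for the estimator with known $q$.

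\subsection{Donsker Classes}

Let $\rho(g,h)=\|g-h-P(g-h)\|$. A class $\mathcal F$ of square-integrable functions is $P$-Donsker if and only if the following both hold \citep[Section~2.1.2 and Corollary~2.3.12]{vw1996}.
\begin{itemize}
\item[(D1)] $\mathcal F$ is totally bounded under $\rho$.
\item[(D2)] For every $t>0$, with the supremum taken over $g,h\in\mathcal F$,
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\P\Big\{\sup_{\rho(g,h)<\delta}\sqrt n\,|(P_n-P)(g-h)|>t\Big\}=0.
\]
\end{itemize}
This restatement of the hypothesis is all the empirical process theory that the main theorem uses. Fitted functions are jointly measurable in the sample and their argument, and probabilities are outer probabilities where necessary.

\section{Motivation}\label{sec:motiv}

Two calculations account for most of the length of the existing arguments.
\begin{itemize}
\item Expanding the mean: \citet{yang2026} rely on the proof of their Lemma~2, which expands $P(\hat f-f)$ into five first-order and twelve second-order terms. The negligibility of the higher orders is asserted. The standard product remainder makes this expansion unnecessary.
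\item Bounding the second moment: \citet{yang2026} also assert that the variance of $\hat f-f$ vanishes. The standard route proves this by splitting $\hat f-f$ into products of weights, residuals and estimation errors, and bounding each product. For example, \citet{valancius2024} devote a separate lemma to it, with bounds on the residuals and on the true and fitted probabilities.
\end{itemize}
We replace the second calculation, together with the moment hypotheses introduced for it, by the single inequality \eqref{eq:net}.

\section{Bias--Variance Analysis without Exchangeability}\label{sec:main}

\subsection{The Limiting Distribution}

\begin{condition}[Rates and complexity]\label{c1}\quad\par
(a) $(\|\hat e-e\|+\|\hat\pi-\pi\|)(\|\hat m_0-m_0\|+\|\hat m_1-m_1\|)=o_\P(n^{-1/2})$;\par
(b) a fixed $P$-Donsker class $\mathcal F$ contains $f$ and, with probability tending to one, $\hat f$.
\end{condition}

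This is Condition~1 of \citet{yang2026}. Their Donsker assumption is written for $\phi$, but its declared purpose is to restrict the space of nuisance functions, so it must cover the fitted score as well.

\begin{condition}[Implicit regularity]\label{c2}\quad\par
(a) for some $\epsilon>0$, with probability tending to one, $\hat e\ge\epsilon$ and $1-\hat e\hat\pi\ge\epsilon$;\par
(b) $(\hat e,\hat\pi,\hat m_0,\hat m_1)(X)\to(e,\pi,m_0,m_1)(X)$ in probability, for $X$ drawn independently of the sample.
\end{condition}

Condition~\ref{c2} is not displayed in \citet{yang2026}. Their expansion tacitly needs control of the denominators, and their discussion of Lemma~2 asks for nuisance errors smaller than $n^{-1/4}$, which is stronger than (b). Example~\ref{ex2} shows that the theorem is false if either part is omitted.

\begin{theorem}[Bias and variance]\label{t1}
Suppose that Assumption~\ref{as1} and Conditions~\ref{c1} and~\ref{c2} hold, and put $B=\E[R\{\mu_0(X)-m_0(X)\}]$. Then
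\begin{equation}\label{eq:lin}
Pf=B,\qquad P_n\hat f=P_nf+o_\P(n^{-1/2}).
\end{equation}
Consequently, with $\bias(\hat\tau_\cS)=B/\hat q$,
\[
\sqrt n\,\{\hat\tau_\cS-\tau-\bias(\hat\tau_\cS)\}\xrightarrow{d}\cN\big(0,\Var(\phi)\big).
\]
\end{theorem}

The last display is Theorem~1 of \citet{yang2026}, with the observed trial fraction in both the estimator and the bias formula. Under exchangeability $B=0$, and it becomes the normal limit in their Lemma~2. If the bias formula uses the population fraction, the limit changes as follows.

\begin{corollary}[Nonrandom centering]\label{cor}
In the setting of Theorem~\ref{t1}, let $b=B/q$. Then
\begin{align*}
\sqrt n\,(\hat\tau_\cS-\tau-b)&\xrightarrow{d}\cN\big(0,\Var(\phi-bR/q)\big),\\
\sqrt n\,(\tilde\tau_\cS-\tau-b)&\xrightarrow{d}\cN\big(0,\Var(\phi+\tau R/q)\big).
\end{align*}
\end{corollary}

Neither variance can be replaced by $\Var(\phi)$ in general; see Example~\ref{ex1}.

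\subsection{Consequences for Borrowing}

Let $\hat\tau_{\rm aipw}$ be the RCT-only estimator, that is, \eqref{eq:est} computed without ECs and with $\hat\pi=1$. Let $\hat\sigma^2$ be the sample variance of $(\hat f+\tau R)/\hat q$ in the pooled sample. The borrowing criterion of \citet{yang2026} and its estimate are
\[
\MSE(\cS)=\bias(\hat\tau_\cS)^2+\Var(\phi)/n,\qquad
\widehat{\MSE}(\cS)=(\hat\tau_\cS-\hat\tau_{\rm aipw})^2+\hat\sigma^2/n.
\]

\begin{theorem}[Rate of the MSE estimator]\label{t2}
In the setting of Theorem~\ref{t1}, suppose that $\hat\tau_{\rm aipw}-\tau=O_\P(n^{-1/2})$. Then $\widehat{\MSE}(\cS)-\MSE(\cS)=O_\P(n^{-1/2})$. The same holds with $b$ in place of $\bias(\hat\tau_\cS)$.
\end{theorem}

The original proof also uses this rate for $\hat\tau_{\rm aipw}$. It follows from Theorem~\ref{t1}, applied to the RCT alone, when the RCT-only fits satisfy Conditions~\ref{c1} and~\ref{c2}. The original assumption that $Y$ is bounded is not needed.

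\begin{theorem}[Selection]\label{t3}
Consider a fixed number of candidate sets, each satisfying the hypotheses of Theorem~\ref{t2}. Suppose that, for some fixed $\eta>0$, the MSE of every nonoptimal candidate exceeds the minimum by more than $\eta$. Then, with probability tending to one, every minimizer of $\widehat{\MSE}$ minimizes $\MSE$.
\end{theorem}

\section{Examples Delimiting the Theorem}\label{sec:ex}

\begin{example}[The normalization matters]\label{ex1}
Take no covariates and $e=\pi=q=1/2$. Let $Y(1)=2$ and $Y(0)=0$ in the RCT, let $Y=3$ for the ECs, and use the true nuisance functions as estimates. All hypotheses of Theorem~\ref{t1} hold, with $\tau=m_1=m_0=2$ and $b=-2$. Both functions in Corollary~\ref{cor} equal $\phi+4R$, and the values are as follows.
\[
\begin{array}{c|ccc|c}
 &\text{treated}&\text{RCT control}&\text{EC}&\text{variance}\\ \hline
\text{probability}&1/4&1/4&1/2&\\
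\phi&-4&-4/3&-4/3&4/3\\
\phi+4R&0&8/3&-4/3&8/3
\end{array}
\]
Thus, around the nonrandom center $\tau+b$, both estimators have limiting variance $2\Var(\phi)$. Fixing the size of each source at $n/2$ by design does not restore $\Var(\phi)$ either: the limiting variance is then $\frac12\Var(\phi\mid R=1)=8/9$.
\end{example}

\begin{example}[Both parts of Condition~\ref{c2} are needed]\label{ex2}
Let $X\sim U(0,1)$ and $e=\pi=1/2$, and let all outcomes be zero. Then $\tau=B=0$ and $\phi=0$, so under either normalization the theorem asserts that $\sqrt n\,P_n\hat f\to0$ in probability. Take $\hat\pi=\pi$ and $\hat m_0=0$.
\begin{itemize}
\item Case a: Let $\hat e=\hat m_1=1/n$ on $[0,n^{-1/4}]$, and use the true values elsewhere. Then $\hat f=(R/n-A)1\{X\le n^{-1/4}\}$ belongs to the Donsker class of functions $(sR-A)1\{X\le t\}$ with $s,t\in[0,1]$. Every hypothesis except Condition~\ref{c2}(a) holds. However, $\sqrt n\,P_n\hat f$ has mean asymptotic to $-n^{1/4}/4$ and variance at most one, so it diverges.
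\item Case b: Let $\hat e=e$ and $\hat m_1=1$. Every hypothesis except Condition~\ref{c2}(b) holds. However, $\hat f=R-2A$, so $\sqrt n\,P_n\hat f\xrightarrow{d}\cN(0,1/2)$.
\end{itemize}
\end{example}

\section{Conclusion}\label{sec:concl}

The bias--variance theorem follows from an exact formula for the mean of the fitted score and from the compactness already present in its Donsker hypothesis. The second step applies to any score that is continuous in the values of its nuisance functions.

Two limitations remain. Like the original proof, ours treats the borrowed units as a sample from a fixed population, and does not account for ranking them with the same data. Also, Theorem~\ref{t3} does not cover a growing list of candidates. The original argument for that case applies a pointwise error bound to the randomly selected set. That step needs a bound that is uniform over the list, which neither paper establishes.

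\begin{thebibliography}{99}

\bibitem[Chernozhukov et~al.(2018)]{chernozhukov2018}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey and J.~Robins.
Double/debiased machine learning for treatment and structural parameters.
\emph{The Econometrics Journal}, 21:C1--C68, 2018.

\bibitem[Chernozhukov et~al.(2023)]{cns2023}
V.~Chernozhukov, W.~K. Newey and R.~Singh.
A simple and general debiased machine learning theorem with finite-sample guarantees.
\emph{Biometrika}, 110:257--264, 2023.

\bibitem[Gordon and Schuler(2025)]{gordon2025}
A.~Gordon and A.~Schuler.
A non-parametric sensitivity analysis for bounding bias in hybrid control trials.
arXiv:2507.18876, 2025.

\bibitem[Kennedy(2015)]{kennedy2015}
E.~H. Kennedy.
Semiparametric theory and empirical processes in causal inference.
arXiv:1510.04740, 2015.

\bibitem[Li et~al.(2023)]{li2023}
X.~Li, W.~Miao, F.~Lu and X.-H. Zhou.
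Improving efficiency of inference in clinical trials with external control data.
\emph{Biometrics}, 79:394--403, 2023.

\bibitem[Valancius et~al.(2024)]{valancius2024}
M.~Valancius, H.~Pang, J.~Zhu, S.~R. Cole, M.~Jonsson Funk and M.~R. Kosorok.
A causal inference framework for leveraging external controls in hybrid trials.
\emph{Biometrics}, 80:ujae095, 2024. arXiv:2305.08969.

\bibitem[van~der Vaart(1998)]{vdv1998}
A.~W. van~der Vaart.
\emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[van~der Vaart and Wellner(1996)]{vw1996}
A.~W. van~der Vaart and J.~A. Wellner.
\emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Yang et~al.(2025)]{yang2025}
Q.~Yang, J.~Li and P.~Wu.
Adaptive data-borrowing for improving treatment effect estimation using external controls.
In \emph{Advances in Neural Information Processing Systems}, 2025.

\bibitem[Yang et~al.(2026)]{yang2026}
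Q.~Yang, J.~Li, P.~Wu and S.~Yang.
Improving treatment effect estimation in trials through adaptive borrowing of external controls.
arXiv:2604.13973, 2026.

\end{thebibliography}

\newpage
\begin{center}\bf\Large Supplementary Material\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Technical Proofs}

With probability tending to one, $\hat q>0$, $\hat f\in\mathcal F$, and the bounds in Condition~\ref{c2}(a) hold. We work on this event and set $\hat f=f$ off it, which changes no limit. Below, $Z$ denotes a draw from $P$ independent of the sample.

\subsection{Proof of Theorem \ref{t1}}

\emph{First}, we control the mean. Given $X$, the variables $R$, $A$, $AY$ and $(1-A)Y$ have means $\pi$, $e\pi$, $e\pi m_1$ and $(1-e\pi)m_0$. Hence $\E[f\mid X]=\pi(m_1-m_0-\tau)$. Since $q\tau=P\{\pi(m_1-\mu_0)\}$, this gives $Pf=P\{\pi(\mu_0-m_0)\}=B$. With the fits held fixed, the same four means give
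\begin{equation}\label{eq:rem}
\E[\hat f-f\mid X]
=\frac{\pi(\hat e-e)}{\hat e}\,(\hat m_1-m_1)
+\frac{(\hat\pi-\pi)+\pi\hat\pi(\hat e-e)}{1-\hat e\hat\pi}\,(\hat m_0-m_0).
\end{equation}
Both denominators are at least $\epsilon$. The Cauchy--Schwarz inequality and Condition~\ref{c1}(a) therefore yield $P(\hat f-f)=o_\P(n^{-1/2})$.

\medskip
\emph{Second}, we control the fluctuation. Put $u_n=\hat f-f-P(\hat f-f)$. Expression \eqref{eq:f} is continuous in the nuisance values at the truth, since $e>0$ and $e\pi<1$. By Condition~\ref{c2}(b) and the first step, $u_n(Z)\to0$ in probability.

Fix $\delta>0$. By (D1), there are fixed $v_1,\dots,v_J\in L_2(P)$ such that $u_n$ is always within $\delta$ of one of them. Splitting $u_n$ according to whether $|u_n|>\delta$ gives
\begin{equation}\label{eq:net}
\|u_n\|\le\delta+\big\|u_n1\{|u_n|>\delta\}\big\|
\le2\delta+\max_{j\le J}\big\|v_j1\{|u_n|>\delta\}\big\|.
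\end{equation}
The maximum is $o_\P(1)$, because $\E[v_j(Z)^21\{|u_n(Z)|>\delta\}]\to0$ for each $j$ by dominated convergence. As $\delta$ is arbitrary, $\rho(\hat f,f)=\|u_n\|=o_\P(1)$. Now (D2) gives $(P_n-P)(\hat f-f)=o_\P(n^{-1/2})$.

\medskip
Adding the two estimates proves \eqref{eq:lin}. By \eqref{eq:est}, the central limit theorem and $\hat q\to q$,
\[
\sqrt n\,(\hat\tau_\cS-\tau-B/\hat q)
=\frac{\sqrt n\,(P_n-P)f+o_\P(1)}{\hat q}
\xrightarrow{d}\cN\big(0,\Var(f/q)\big).\tag*{$\Box$}
\]

\subsection{Proof of Corollary \ref{cor}}

By \eqref{eq:est}, \eqref{eq:lin} and $B=bq$,
\begin{align*}
\hat q\,(\hat\tau_\cS-\tau-b)&=(P_n-P)(f-bR)+o_\P(n^{-1/2}),\\
q\,(\tilde\tau_\cS-\tau-b)&=(P_n-P)(f+\tau R)+o_\P(n^{-1/2}).
\end{align*}
Apply the central limit theorem and Slutsky's lemma to each line.\hfill$\Box$

\subsection{Proof of Theorem \ref{t2}}

Both $\hat\tau_\cS-\hat\tau_{\rm aipw}$ and $B/\hat q$ equal $b+O_\P(n^{-1/2})$, so both squares equal $b^2+O_\P(n^{-1/2})$. It remains to show that $\hat\sigma^2=O_\P(\sqrt n)$.

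For every Donsker class there is a measurable function $F\ge\sup_{g\in\mathcal F}|g-Pg|$ such that $t^2P(F>t)\to0$ as $t\to\infty$ \citep[Corollary~2.3.13]{vw1996}. Thus $PF<\infty$, and a union bound gives $\max_{i\le n}F(Z_i)=o_\P(\sqrt n)$. It follows that
\[
P_nF^2\le\max_{i\le n}F(Z_i)\cdot P_nF=o_\P(\sqrt n).
\]
For $n\ge2$, a sample variance is at most twice the mean square about any constant. Taking the constant $P\hat f$ gives $\hat q^2\hat\sigma^2\le2P_n(F+|\tau|)^2=o_\P(\sqrt n)$.\hfill$\Box$

\subsection{Proof of Theorem \ref{t3}}

By Theorem~\ref{t2} and a finite union bound, with probability tending to one, every candidate satisfies $|\widehat{\MSE}-\MSE|\le\eta/2$. On that event, each nonoptimal candidate has a strictly larger $\widehat{\MSE}$ than any optimal one.\hfill$\Box$

\end{document}
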